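# The exact incremental ℓ₂-gain cost of limiting the energy of reference tracking boosters

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learned correction to a tracking controller must die out although its inputs persist. Under model mismatch it should also have a small incremental gain. The reference Performance Boosting (rPB) framework treats these requirements separately. We show that they conflict, and we compute the trade-off exactly in $\ell_2$.

Consider a causal operator that passes a signal unchanged while its norm is within a budget, and whose output norm never exceeds $R>1$ times that budget. We prove that its incremental gain is at least $R/\sqrt{R^2-1}$, and that an explicit two-state filter attains this value for all time-varying budgets. We then insert the filter in rPB, assuming finite incremental gains for the mismatch and the true base system, and a square-summable budget generated by the reference. Tracking is preserved for every causal network. The closed-loop incremental gain is bounded under the rPB small-gain condition with its threshold multiplied by $\sqrt{1-R^{-2}}$. A linear example with time-varying mismatch shows that no other limiter allows a larger factor, if the bound is to be uniform over references and mismatches.

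## I. Introduction

Integral controllers give steady-state accuracy in many robotic and power systems, but leave little freedom to shape transients. A learned correction can supply this freedom. It must then vanish asymptotically, and it should not make the loop overly sensitive to disturbances when the model is wrong.

Performance Boosting (PB) [2] builds such corrections by Internal Model Control (IMC) [3]. A stable operator $\mathcal M$, for instance a recurrent equilibrium network (REN) [4], acts on an estimate of the disturbance. Robustness follows from a small-gain condition, as it does in the recent distributed version [7].

Kirsch, Massai and Ferrari-Trecate [1] extended PB to reference tracking with two devices. To make the correction vanish, they multiply a disturbance-driven $\ell_p$ signal by a bounded function of the reference. To handle mismatch, they bound the *incremental* gain of $\mathcal M$. Similar products appear in [5] and [6]. The latter characterizes the operators they represent on weighted-envelope domains, and exhibits a stable operator that is not a product with a uniformly bounded factor.

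The two devices do not combine directly. A product such as $w_{t-1}\tanh(w_t)$ has infinite incremental gain. Moreover, under mismatch the disturbance estimate need not vanish at a nonzero set-point, so the product need not vanish either. Section IV-A shows that the robustness theorem of [1] requires a further hypothesis for this reason.

Energy tanks [8], [9] offer another way to stop a control action. They record the energy spent and close a valve when the budget runs out. Smooth valves are used to avoid chattering [9]. We are not aware of an earlier determination of the smallest incremental gain that such a mechanism can have.

### Contributions

We determine this gain in $\ell_2$, over all causal nonlinear time-varying operators, and give an optimal filter in closed form (Theorem 1). Replacing the product of [1] by this filter yields a robust tracking theorem that allows a persistent disturbance estimate (Theorem 2). For budgets generated by the reference, we prove that both its energy bound and its small-gain threshold are optimal against time-varying mismatch (Theorem 3).

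The upper bound uses differential storage functions in the sense of [10]. One auxiliary term is the Bellman function for Carleson embedding [11]. The mismatch in Theorem 3 is built block by block, as in converse small-gain arguments [12]. All proofs are self-contained.

### Notation

We write $\ell^n$ for the sequences in $\mathbb R^n$ indexed by $t\ge0$, and $|\cdot|$ for the Euclidean norm. We set $\|\mathbf x\|_t^2=\sum_{j\le t}|x_j|^2$ and $\|\mathbf x\|=\sup_t\|\mathbf x\|_t$, and write $\mathbf x\in\ell_2$ if $\|\mathbf x\|<\infty$. The incremental gain $\alpha(\mathbf A)$ of a causal operator is the least $\alpha$ such that
$$\|\mathbf A(\mathbf x)-\mathbf A(\mathbf x')\|_t\le\alpha\|\mathbf x-\mathbf x'\|_t\quad\text{for all }\mathbf x,\mathbf x',t .$$
For several arguments, the norms of the increments are added. A reference or budget argument is held fixed, and the bound must be uniform over it. Finally, $a_+=\max\{a,0\}$.

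## II. Problem formulation

We use the model of [1] with $p=2$. The state $\eta=(x,v)$ collects the plant and its base controller, $\mathbf r$ is the reference, and
$$\boldsymbol\eta=\widehat{\mathbf F}(\boldsymbol\eta,\mathbf u,\mathbf r)+\boldsymbol\Delta(\mathbf x,\mathbf u,\mathbf r)+\mathbf w. \tag{1}$$
The nominal model $\widehat{\mathbf F}$ and the mismatch $\boldsymbol\Delta$ are strictly causal and may be time-varying. The disturbance acts on $x$ only, and $w_0$ carries the initial state. Let $\mathcal F^x:(\mathbf u,\mathbf w,\mathbf r)\mapsto\mathbf x$ be the map defined by (1), let $\widehat{\mathcal F}^x$ be the same map for $\boldsymbol\Delta=0$, and let $\mathbf e=\mathbf x-\mathbf r$.

**Definition 1.** The set $\mathbf X_{\rm ref}$ consists of the references for which (1) with $\mathbf u=0$ gives $\mathbf e\in\ell_2$ for every $\mathbf w\in\ell_2$. A controller *preserves tracking* if $\mathbf e,\mathbf u\in\ell_2$ for all $\mathbf r\in\mathbf X_{\rm ref}$ and $\mathbf w\in\ell_2$.

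An rPB controller has the form
$$\mathbf u=\mathcal M(\widehat{\mathbf w},\mathbf r),\qquad \widehat{\mathbf w}=\boldsymbol\eta-\widehat{\mathbf F}(\boldsymbol\eta,\mathbf u,\mathbf r)=\mathbf w+\boldsymbol\Delta(\mathbf x,\mathbf u,\mathbf r), \tag{2}$$
with $\mathcal M$ causal. The condition of [1, Theorem 2] is
$$\alpha(\mathcal M)\,g<1,\qquad g:=\alpha(\boldsymbol\Delta)\big(\alpha(\mathcal F^x)+1\big). \tag{3}$$

Both arguments of $\mathcal M$ may persist. We therefore seek a filter that turns a proposed correction $\mathbf y$ into a square-summable one, without altering it while it respects a budget signal $\mathbf b$.

**Definition 2.** Let $R\ge1$. A causal operator $\mathbf u=\mathbf S(\mathbf y,\mathbf b)$ is an *$R$-limiter* if, for all $\mathbf y$, $\mathbf b$ and $t$,

- (L1) $u_t=y_t$ whenever $\|\mathbf y\|_t\le\|\mathbf b\|_t$;
- (L2) $\|\mathbf u\|_t\le R\|\mathbf b\|_t$.

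By (L1), every trajectory that stays within budget is unchanged, and so is its cost. By (L2), $\mathbf b\in\ell_2$ implies $\mathbf u\in\ell_2$.

**Problem 1.** Find the smallest incremental gain of an $R$-limiter, and the resulting loss of margin in (3).

For a fixed budget and without causality, projection onto a ball would give $R=1$ with gain one. Any loss in that case is therefore due to causality.

## III. Main results

Fix $R>1$ and set
$$c=R^2-1,\qquad \lambda_R=\frac{R}{\sqrt{R^2-1}},\qquad \kappa_R=R\sqrt{\lambda_R^2+4}.$$

We define a filter $\mathbf S_R$ with two scalar states: the budget received $B_t=\|\mathbf b\|_t^2$ and the energy spent $U_t$, with $B_{-1}=U_{-1}=0$. If $B_t=0$, set $u_t=0$ and $U_t=0$. Otherwise solve, for $s\in[0,1]$,
$$\frac{dU}{ds}=a^2|y_t|^2,\qquad a=\min\left\{1,\sqrt{\frac{R^2B_t-U}{cB_t}}\right\},\qquad U(0)=U_{t-1}, \tag{4}$$
and set
$$U_t=U(1),\qquad u_t=y_t\int_0^1a\,ds. \tag{5}$$
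The valve $a$ is fully open while $U\le B_t$. After that it is proportional to the square root of the remaining energy. Section III-B gives the update in closed form.

**Theorem 1.** *Let $R>1$.*

1. *Every $R$-limiter has $\alpha(\mathbf S)\ge\lambda_R$. This holds already for any single budget $(b_0,0,0,\dots)$ with $b_0\neq0$. No $1$-limiter has finite incremental gain.*
2. *The filter $\mathbf S_R$ is an $R$-limiter, and for all inputs and all $t$,*
$$\|\mathbf S_R(\mathbf y,\mathbf b)-\mathbf S_R(\mathbf y',\mathbf b')\|_t\le\lambda_R\|\mathbf y-\mathbf y'\|_t+\kappa_R\|\mathbf b-\mathbf b'\|_t. \tag{6}$$

The proof is in Appendix A. Thus an energy ratio $R$ and a gain bound $\lambda$ are compatible exactly when
$$\frac1{R^2}+\frac1{\lambda^2}\le1 .$$
The obstruction is that a change in the early input passes through with gain one. It also changes the energy left for later, so it must affect later outputs as well. We do not claim that $\kappa_R$ is optimal.

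**Remark 1 (Finite horizon).** Suppose (L1), (L2) and a gain bound $\lambda\ge1$ are required only for $t\le N$, where $N\ge1$. The proof then gives
$$R^2\ge1+\Big(\sqrt{\lambda^2-1}+\lambda/\sqrt N\Big)^{-2}. \tag{7}$$
For $\lambda=1$ this reads $R\ge\sqrt{N+1}$. For the budget $(b_0,0,\dots)$, saturating each sample at $|b_0|$ attains it.

**Remark 2 (Approximate agreement).** Relaxing (L1) does not remove the obstruction. Let $0<\varepsilon<1/6$. Suppose a causal operator has incremental gain at most one, is within $\varepsilon$ of the identity on the unit ball of $\ell_2$, and has outputs of norm at most $R$. Then $R\ge(1-6\varepsilon)/(4\sqrt\varepsilon)$; see Appendix A. The order is sharp: $\mathbf S_R/\lambda_R$ with budget $(1,0,\dots)$ has these properties for $R=\varepsilon^{-1/2}$.

In place of the product in [1, Remark 1], we propose
$$\mathcal M(\widehat{\mathbf w},\mathbf r)=\mathbf S_R\big(\mathcal M_2(\widehat{\mathbf w},\mathbf r),\,\mathcal M_1(\widehat{\mathbf w},\mathbf r)\big). \tag{8}$$
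Here $\mathcal M_1$ generates the budget, and $\mathcal M_2$ is any causal operator.

**Remark 3 (Expressiveness).** Suppose, as in [1], that $\mathcal M_1$ ignores $\mathbf r$ and maps $\ell_2$ into $\ell_2$. Then (8) represents exactly the causal operators with $\sup_{\mathbf r}\|\mathcal M(\mathbf w,\mathbf r)\|<\infty$ for every $\mathbf w\in\ell_2$. Necessity follows from (L2). For sufficiency, take $\mathcal M_2=\mathcal M$ and the causal budget with $B_t=\sup_{\mathbf r}\|\mathcal M(\mathbf w,\mathbf r)\|_t^2$, and use (L1). This class contains all products with a uniformly bounded factor. It also contains the operator of [6, Example 1], which is not such a product.

### A. Model mismatch

**Definition 3.** A causal operator $\mathcal M_1$ is an *admissible budget* if $\alpha(\mathcal M_1)<\infty$ and $\mathcal M_1(\widehat{\mathbf w},\mathbf r)\in\ell_2$ along every run of (1) with $\mathbf u=0$, $\mathbf w\in\ell_2$ and $\mathbf r\in\mathbf X_{\rm ref}$.

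Two choices require no knowledge of $\boldsymbol\Delta$.

- A square-summable signal generated by $\mathbf r$ alone has $\alpha(\mathcal M_1)=0$. Examples are an initial allowance, or a multiple of $r_t-r_{t-1}$ when these increments are square-summable.
- For $\rho>0$, the budget $\rho\big(\widehat{\mathcal F}^x(0,\widehat{\mathbf w},\mathbf r)-\mathbf r\big)$ is admissible if $\widehat{\mathcal F}^x$ has finite incremental gain in $\widehat{\mathbf w}$. Indeed, by (2) it equals $\rho\,\mathbf e$ on every run with $\mathbf u=0$. This budget is renewed by disturbances as well as by reference changes.

**Theorem 2.** *Assume that $\alpha(\boldsymbol\Delta)$ and $\alpha(\mathcal F^x)$ are finite and that $\mathcal M_1$ is admissible. Apply the controller (2), (8).*

1. *If $R\,\alpha(\mathcal M_1)\,g<1$, tracking is preserved for every causal $\mathcal M_2$.*
2. *Let $\gamma=\lambda_R\alpha(\mathcal M_2)+\kappa_R\alpha(\mathcal M_1)$ be finite. If $\gamma g<1$, tracking is preserved, and any two runs with the same reference satisfy*
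$$\|\mathbf u-\mathbf u'\|\le\frac{\gamma\big(1+\alpha(\boldsymbol\Delta)\alpha(\mathcal F^x)\big)}{1-\gamma g}\,\|\mathbf w-\mathbf w'\|. \tag{9}$$

*For a budget generated by the reference alone, the condition in 2) is*
$$\alpha(\mathcal M_2)\,g<\sqrt{1-R^{-2}}. \tag{10}$$

The proof is in Appendix B. Statement 1) uses only (L2), so a hard cut-off would also give it. Statement 2) is where the choice of limiter matters. Neither statement requires the reference to be exactly achievable.

To show that these guarantees are optimal, consider two scalar agents with deadbeat integral controllers. The scalar correction shifts the set-point of the first agent. With $x_t,v_t,r_t\in\mathbb R^2$, $\iota=(1,0)^\top$, $\beta\ge2$ and $v_0=0$, let
$$v_t=v_{t-1}+r_{t-1}+\beta u_{t-1}\iota-x_{t-1},\qquad x_t=v_t+d_t, \tag{11}$$
where $\mathbf d$ is the sum of the disturbance and the mismatch. Then $\widehat{\mathbf w}=(\mathbf d,0)$ and
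$$x_t=r_{t-1}+\beta u_{t-1}\iota+d_t-d_{t-1},\qquad t\ge1. \tag{12}$$
Let the proposed correction be $\mathcal M^\circ(\widehat{\mathbf w})=\mathbf d^{[2]}$, the disturbance estimated on the second agent. It has $\alpha(\mathcal M^\circ)=1$.

**Theorem 3.** *The following hold for system (11).*

1. *Let $\rho>0$, $\lambda\ge1$, $\mathbf r\equiv\iota$ and $\mathbf w=0$. Let $\mathcal M$ be any causal operator with $\alpha(\mathcal M)\le\lambda$ that equals $\mathcal M^\circ$ whenever $\|\mathcal M^\circ(\widehat{\mathbf w})\|\le\rho$. Fix $\varepsilon>0$ and $K<\rho\lambda/\sqrt{\lambda^2-1}$, with $K$ arbitrary if $\lambda=1$. Then there is a linear time-varying mismatch, of gain at most $\varepsilon$ in all its arguments, with the following property. The error on $t\ge1$ has norm at most $\varepsilon$ without boosting, whereas boosting gives $\|\mathbf u\|>K$ and an error of norm greater than $\beta K$.*
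2. *Let $R>1$ and $\theta>\sqrt{1-R^{-2}}$, and let $\beta$ be sufficiently large in terms of $R$ and $\theta$. Set $b_t=r_t-r_{t-1}$, with $r_{-1}=0$. Let $\mathcal M$ be any causal operator such that $\mathbf y=\mathcal M^\circ(\widehat{\mathbf w})$ and $\mathbf u=\mathcal M(\widehat{\mathbf w},\mathbf r)$ always satisfy (L1) and (L2). Then for every $K$ there are a linear time-varying mismatch with $g\le\theta$, an eventually constant $\mathbf r\in\mathbf X_{\rm ref}$, and $\mathbf w,\mathbf w'\in\ell_2$ such that $\|\mathbf u-\mathbf u'\|>K\|\mathbf w-\mathbf w'\|$.*

The proof is in Appendix C. For $\lambda>1$, statement 1) is matched by (8) with budget $(\rho,0,\dots)$ and $R=\lambda/\sqrt{\lambda^2-1}$. This controller has gain at most $\lambda$ and gives $\|\mathbf u\|\le R\rho$ under every mismatch.

Statement 2) shows that the constant in (10) cannot be increased if the closed-loop gain bound is to be uniform over references and mismatches. It does not decide the case of equality in (10).

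### B. Implementation of the operator $\mathcal M$

Equation (4) integrates explicitly. For $B_t>0$ and $y_t\ne0$, compute
$$q=\min\{|y_t|^2,(B_t-U_{t-1})_+\},\qquad Z=R^2B_t-U_{t-1}-q,\qquad E=\exp\Big(-\frac{|y_t|^2-q}{2cB_t}\Big),$$
and set
$$U_t=R^2B_t-ZE^2,\qquad u_t=\frac{q+2\sqrt{cB_tZ}\,(1-E)}{|y_t|^2}\,y_t. \tag{13}$$
Otherwise $u_t=0$ and $U_t=U_{t-1}$.

The update is piecewise smooth and involves no online optimization. Take $\mathcal M_2$ to be a REN with a prescribed incremental gain [4] satisfying the condition of Theorem 2.2. The guarantees then hold for every value of its parameters, so the training problem of [1] remains unconstrained. The network may read the reference directly.

## IV. Examples

### A. A steady-state offset under the small-gain condition

In (11), take $\mathbf r\equiv(0,1)^\top$, $\mathbf w=0$ and the time-invariant mismatch $\Delta_t=(0,\delta x^{[2]}_{t-1})^\top$, with $0<\delta<1/2$. The reference is an equilibrium of the perturbed base loop. By (12), it belongs to $\mathbf X_{\rm ref}$ and $\alpha(\mathcal F^x)\le\beta/(1-2\delta)$, even if increments of $\mathbf r$ are counted. Hence $\mathcal M^\circ$ satisfies (3) for small $\delta$. It also has the product form of [1], with a constant bounded factor.

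For $t\ge2$ we have $e^{[2]}_t=\delta(e^{[2]}_{t-1}-e^{[2]}_{t-2})$, so $x_t^{[2]}\to1$. Therefore
$$u_t=\delta x^{[2]}_{t-1}\to\delta,\qquad e_t^{[1]}\to\beta\delta\ne0 .$$
Tracking is lost, and scaling $\mathcal M^\circ$ by a small positive factor does not restore it. The proof of [1, Theorem 2] takes the correction to be zero on the perfectly tracking trajectory. That is an additional hypothesis on $\mathcal M$, and it fails here.

### B. The same loop with the optimal limiter

Now use (8) with $\mathcal M_2=\mathcal M^\circ$ and budget $(\rho,0,\dots)$. The second agent is unaffected, so $y_t\to\delta$ as before. From (4),
$$|u_t|\le|y_t|\exp\Big(-\frac{(\|\mathbf y\|_{t-1}^2-\rho^2)_+}{2c\rho^2}\Big).$$
The offset decays exponentially, and every nominal run with $\|\mathbf y\|\le\rho$ is reproduced exactly. The table gives the cost in gain and margin.

| $R$ | $\sqrt2$ | 2 | 3 | 10 |
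|---|---|---|---|---|
| Gain factor $\lambda_R$ | 1.414 | 1.155 | 1.061 | 1.005 |
| Threshold in (10) | 0.707 | 0.866 | 0.943 | 0.995 |

## V. Conclusions

Causally limiting a correction to $R$ times its budget, while leaving it intact within the budget, costs a factor of exactly $R/\sqrt{R^2-1}$ in incremental $\ell_2$-gain. The optimal filter gives rPB a tracking guarantee under persistent disturbance estimates. For budgets generated by the reference, it also gives the best uniform small-gain threshold among limiters.

The exact constant for $p\ne2$ and the optimal dependence on the budget remain open. Our closed-loop lower bounds use time-varying mismatch, and smaller uncertainty classes may allow better trade-offs.

## Appendix

### A. Proof of Theorem 1

The lower bounds rest on the following lemma.

**Lemma 1.** *Let $N\ge1$, $\rho>0$, $\mu,\tau\ge0$ and $\nu\in(0,1]$. Let $\Psi=(\Psi_0,\dots,\Psi_N)$ be a causal map from $Q=[-\rho,\rho]^{N+1}$ to a product of Euclidean spaces. Assume that*

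- *(a) for some unit vectors $\varphi_j$, we have $\Psi_j(\xi)=\xi_j\varphi_j$ whenever $|\xi|\le\rho$;*
- *(b) $|\Psi(\xi)|^2\le(1+\tau^2)\rho^2$ on $Q$;*
- *(c) $|\Psi(\xi)-\Psi(\xi')|^2\le(1+\mu^2)\nu^2\rho^2$ whenever $|\xi-\xi'|=\nu\rho$.*

*Then*
$$N\nu\big(2-2\mu\tau-(1+\mu^2)\nu\big)\le\tau^2. \tag{14}$$

*Proof.* Rescale so that $\rho=1$. Consider a prefix $\pi\in\mathbb R^{j+1}$ with $|\pi|\le1$. By causality and (a), the first $j+1$ outputs are $\pi_i\varphi_i$ for every continuation of $\pi$. Let $h(\pi)$ be the supremum of the norm of the remaining outputs over continuations in $Q$, with $h(\pi)=0$ if $j=N$. By (b), $h(\pi)\le\tau$ when $|\pi|=1$.

Let $|\pi|=1$ and $j<N$, and put
$$\pi^-=(1-\nu)\pi,\qquad \pi^+=\big(\pi^-,\sqrt{2\nu-\nu^2}\big).$$
Then $|\pi^+|=1$. Give $\pi$ and $\pi^-$ the same continuation. The two inputs are at distance $\nu$, and so are their first $j+1$ outputs. By (c), the remaining outputs are at distance at most $\mu\nu$. Thus $h(\pi^-)\le h(\pi)+\mu\nu$.

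Every continuation of $\pi^+$ also continues $\pi^-$, so $h(\pi^-)^2\ge2\nu-\nu^2+h(\pi^+)^2$. Combining the two inequalities,
$$h(\pi^+)^2\le h(\pi)^2-\nu\big(2-2\mu\tau-(1+\mu^2)\nu\big).$$
Iterating $N$ times from $\pi=(1)$ gives (14). ∎

Suppose that $\Psi$ satisfies (a) and (b) and is $\lambda$-Lipschitz. By (a), $\lambda\ge1$, and we put $\mu=\sqrt{\lambda^2-1}$. If $\mu\tau<1$, the choice $\nu=(1-\mu\tau)/\lambda^2$ turns (14) into $N(1-\mu\tau)^2\le\lambda^2\tau^2$. Whether or not $\mu\tau<1$, we obtain
$$\tau\big(\mu+\lambda/\sqrt N\big)\ge1. \tag{15}$$

**Statement 1).** Let $\rho=|b_0|$ and fix a unit vector $\varphi$. Let $\Psi(\xi)$ consist of the first $N+1$ outputs of the limiter for the input $y_j=\xi_j\varphi$. Then (a) and (b) hold with $\tau=\sqrt{R^2-1}$. If the gain is at most $\lambda$, (15) gives (7). Letting $N\to\infty$ gives $(\lambda^2-1)(R^2-1)\ge1$, that is, $\lambda\ge\lambda_R$. For $R=1$ we have $\tau=0$, which contradicts (15).

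**Statement 2).** We proceed in five steps.

*Step 1: limiter properties.* For $B>0$ define
$$A(\sigma,B)=\exp\Big(-\frac{(\sigma-B)_+}{2cB}\Big),\qquad G(\sigma,B)=\int_0^\sigma A(\zeta,B)^2\,d\zeta .$$
We have $G=\sigma$ for $\sigma\le B$, and $G=R^2B-cBA^2$ for $\sigma\ge B$. Both partial derivatives match at $\sigma=B$, so $G$ is $C^1$. It increases to $R^2B$ with positive derivative in $\sigma$.

With $B=B_t$ and $G(\sigma_0,B)=U_{t-1}$, the solution of (4) is
$$U(s)=G(\sigma_0+s|y_t|^2,B),\qquad a(s)=A(\sigma_0+s|y_t|^2,B). \tag{16}$$
By induction, $U_t<R^2B_t$ whenever $B_t>0$, so $\sigma_0$ always exists. Integrating (16) gives (13). By Jensen's inequality,
$$|u_t|^2\le U_t-U_{t-1}\le|y_t|^2 .$$
The first inequality gives (L2). The second gives $U_t\le\|\mathbf y\|_t^2$. Hence $a\equiv1$ at step $t$ whenever $\|\mathbf y\|_t^2\le B_t$ and $B_t>0$. This is (L1), the case $B_t=0$ being immediate.

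*Step 2: reduction to derivatives.* Fix a finite horizon. Only $|b_t|$ enters the filter, and $\big||b_t|-|b'_t|\big|\le|b_t-b'_t|$. We may therefore take the budgets scalar and nonnegative.

By induction on $t$, the pair $(u_t,U_t)$ is continuous in the data. This follows from (16) where $B_t>0$, and from $|u_t|^2\le U_t\le R^2B_t$ where $B_t=0$. We may thus assume $b_0,b_0'>0$.

Move along a segment from $\mathbf y$ to $\mathbf y'$, and then along a segment from $\mathbf b$ to $\mathbf b'$. Write $\partial$ for the derivative along the segment. By (16) and the implicit function theorem, $\partial U(s)$ exists and is continuous in $s$.

If $y_t\ne0$, then $U(s)=B_t$ for at most one $s$. The step consists of an *open phase* $U<B_t$ followed by a *closing phase* $U>B_t$, either of which may be empty. Since $A$ is locally Lipschitz, we can differentiate (5) under the integral and obtain
$$|\partial u_t|^2\le\int_0^1|\partial(ay_t)|^2\,ds. \tag{17}$$
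If $y_t=0$, then $\partial u_t=a\,\partial y_t$, while $U$ and $\partial U$ are constant in $s$. The per-step estimates below are then immediate.

*Step 3: two elementary facts.* We drop the index $t$ and set $z=\sqrt{R^2B-U}>0$ and $\tilde y=y/\sqrt{cB}$. In the closing phase, $ay=z\tilde y$ and $dz/ds=-z|\tilde y|^2/2$. Consequently
$$\frac{d}{ds}(\partial z)^2=-|\tilde y|^2(\partial z)^2-2z\,\partial z\,\langle\tilde y,\partial\tilde y\rangle .$$
Adding $|\partial(ay)|^2=|z\,\partial\tilde y+\tilde y\,\partial z|^2$ gives the identity
$$|\partial(ay)|^2+\frac d{ds}(\partial z)^2=z^2|\partial\tilde y|^2. \tag{18}$$

Also, by the Cauchy–Schwarz inequality, for $D\ge0$ and vectors $f,k$,
$$\frac{(Y+\langle f,k\rangle)^2}{D+|f|^2}\le\frac{Y^2}{D}+|k|^2, \tag{19}$$
provided $Y=0$ when $D=0$. Here and below, $0/0=0$.

*Step 4: variation of $\mathbf y$.* Use the storage function
$$V=\frac{(\partial U/2)^2}{\min\{cU,z^2\}} .$$
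If $U=0$ then $\partial U=0$, because $U$ is nonnegative. The minimum equals $cU$ for $U\le B$ and $z^2$ for $U\ge B$. Initially $V=0$. Raising $B_{t-1}$ to $B_t$ does not decrease $z$ and leaves $U$ and $\partial U$ unchanged, so it does not increase $V$.

In an open phase of length $l$ we have $\partial(ay)=\partial y$. The quantities $U$ and $\partial U/2$ increase by $l|y|^2$ and $l\langle y,\partial y\rangle$. By (19), $V$ increases by at most $l|\partial y|^2/c$.

In the closing phase $V=(\partial z)^2$, and the right side of (18) is $a^2|\partial y|^2\le|\partial y|^2$.

Since $1+1/c=\lambda_R^2$, inequality (17) yields
$$|\partial u_t|^2+V_t-V_{t-1}\le\lambda_R^2|\partial y_t|^2,$$
where $V_t$ is the value at the end of step $t$. Summing gives $\|\partial\mathbf u\|_t\le\lambda_R\|\partial\mathbf y\|_t$.

*Step 5: variation of $\mathbf b$.* Use
$$W=\frac{(z\,\partial z)^2}{\min\{cB,z^2\}}+\frac{R^4(\partial B)^2}{R^2B+U},\qquad z\,\partial z=\frac{R^2\partial B-\partial U}{2},$$
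with $W=0$ initially.

When the budget is raised, $z\,\partial z$ increases by $R^2b_t\,\partial b_t$, and the first denominator increases by at least $cb_t^2$. Likewise, $\partial B$ increases by $2b_t\,\partial b_t$, and the second denominator by $R^2b_t^2$. By (19), $W$ increases by at most
$$(R^4/c+4R^2)(\partial b_t)^2=\kappa_R^2(\partial b_t)^2 .$$

In the open phase, $\partial(ay)=0$, the first term of $W$ is constant, and the second is nonincreasing.

In the closing phase, the first term is $(\partial z)^2$ and $\partial\tilde y=-\tilde y\,\partial B/(2B)$. By (18),
$$|\partial(ay)|^2+\frac{dW}{ds}=\frac{dU}{ds}\,(\partial B)^2\left(\frac1{4B^2}-\frac{R^4}{(R^2B+U)^2}\right)\le0,$$
because $U\le R^2B$.

Summing gives $\|\partial\mathbf u\|_t\le\kappa_R\|\partial\mathbf b\|_t$. The mean value inequality on the two segments proves (6). ∎

**The bound in Remark 2.** Let $\pi_j$ be the prefix on $\{0,\dots,j\}$ with a unit impulse at time $j$, and let $0_j$ be the zero prefix. Define $h\le R$ as in Lemma 1, now over all infinite continuations.

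The outputs for $\pi_j$ and $0_j$ differ by at least $1-2\varepsilon$ up to time $j$. Under a common continuation they therefore differ by at most $2\sqrt\varepsilon$ afterwards. Hence
$$(1-\varepsilon)^2+h(\pi_{j+1})^2\le h(0_j)^2\le h(\pi_j)^2+4R\sqrt\varepsilon+4\varepsilon .$$
Since $h(\pi_j)^2\ge0$ for all $j$, we must have $4R\sqrt\varepsilon\ge(1-\varepsilon)^2-4\varepsilon\ge1-6\varepsilon$. ∎

### B. Proof of Theorem 2

The loop is well posed by strict causality. By (2), any two runs of (1) with the same reference satisfy
$$\|\widehat{\mathbf w}-\widehat{\mathbf w}'\|_t\le\big(1+\alpha(\boldsymbol\Delta)\alpha(\mathcal F^x)\big)\|\mathbf w-\mathbf w'\|_t+g\|\mathbf u-\mathbf u'\|_t. \tag{20}$$

For 1), let the second run have $\mathbf w'=\mathbf w$ and $\mathbf u'=0$. Its error $\mathbf e'$ and its budget $\mathbf b'=\mathcal M_1(\widehat{\mathbf w}',\mathbf r)$ belong to $\ell_2$. By (L2) and (20),
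$$\|\mathbf u\|_t\le R\|\mathbf b'\|+R\,\alpha(\mathcal M_1)\,g\,\|\mathbf u\|_t .$$
Thus $\mathbf u\in\ell_2$, and $\|\mathbf e\|\le\|\mathbf e'\|+\alpha(\mathcal F^x)\|\mathbf u\|<\infty$.

For 2), tracking follows from 1), since $\kappa_R\ge R$. By (6), two closed-loop runs satisfy $\|\mathbf u-\mathbf u'\|_t\le\gamma\|\widehat{\mathbf w}-\widehat{\mathbf w}'\|_t$. Inserting (20), rearranging and letting $t\to\infty$ gives (9). ∎

### C. Proof of Theorem 3

**Statement 1).** Put $\mu=\sqrt{\lambda^2-1}$ and choose $N$ such that
$$\rho\sqrt{1+(\mu+\lambda/\sqrt N)^{-2}}>K .$$
For an integer $L$ and $j=0,\dots,N$, let $\varphi_j$ equal $L^{-1/2}$ on the block $\{jL+1,\dots,(j+1)L\}$ and zero elsewhere. For $\xi\in[-\rho,\rho]^{N+1}$, define
$$\mathbf y^\xi=\sum_j\xi_j\varphi_j,\qquad \Delta_t=\big(0,\;y^\xi_t\,r^{[1]}_{t-1}\big)^\top .$$

This mismatch is linear and has gain at most $\rho/\sqrt L$. It gives $\mathbf d=(0,\mathbf y^\xi)$ for every $\mathbf u$. By (12), the unboosted error on $t\ge1$ has norm at most $2\rho\sqrt{(N+2)/L}$. Choose $L$ so that both bounds are at most $\varepsilon$.

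Let $\Psi_j(\xi)$ be the restriction of the resulting $\mathbf u$ to block $j$. The map $\Psi$ is causal and $\lambda$-Lipschitz, and it satisfies (a). Define $\tau$ by $\sup|\Psi|^2=(1+\tau^2)\rho^2$. By (15), some $\xi$ gives $\|\mathbf u\|>K$. Finally, $e^{[1]}_t=\beta u_{t-1}$ for $t\ge1$.

**Statement 2).** We first construct two input sequences for $\mathcal M$, and then realize them in closed loop.

*Constants.* Since $\theta\lambda_R>1$, we can choose $\lambda\in(1,\lambda_R)$ and $\theta_0<\theta$ with $\theta_0\lambda>1$. Put $\delta=\theta_0/\beta$ and take $\beta$ so large that
$$\delta\big(\beta(1+2\delta)+1\big)\le\theta .$$
We use mismatches $\boldsymbol\Delta=(0,\mathbf A\mathbf x^{[1]})$, where $\mathbf A$ is linear and strictly causal with $\|\mathbf A\|\le\delta$. By (12) and $\beta\ge2$, we have $\alpha(\mathcal F^x)\le\beta(1+2\delta)$, even if increments of $\mathbf r$ are counted. Hence $g\le\theta$.

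Put $\mu=\sqrt{\lambda^2-1}$. Since $\lambda<\lambda_R$, there is $\tau>\sqrt{R^2-1}$ with $\mu\tau<1$. Take $\nu=(1-\mu\tau)/\lambda^2$, and take $N$ so large that (14) fails. By Lemma 1, every causal $\Psi$ satisfying (a) and (b) expands some pair at distance $\nu\rho$ by a factor greater than $\lambda$.

If $\nu\rho$ is an integer multiple of $\zeta>0$, subdividing the segment joining that pair gives $\xi,\xi'$ with
$$|\xi-\xi'|=\zeta,\qquad|\Psi(\xi)-\Psi(\xi')|>\lambda\zeta. \tag{21}$$

*Two input sequences.* For $k=1,\dots,n$, let $t_k=k(N+2)$ and $I_k=\{t_k,\dots,t_k+N\}$. We construct scalar sequences $\mathbf y,\mathbf y'$ supported on these intervals. We also construct a reference that starts at zero, has $\mathbf r^{[2]}=0$, and jumps only at the times $t_k$.

Let $\mathbf u,\mathbf u'$ be the outputs of $\mathcal M$ for $\mathbf d=(0,\mathbf y)$ and $\mathbf d=(0,\mathbf y')$. Let $Y_k$ and $D_k$ be the restrictions of $\mathbf y-\mathbf y'$ and $\mathbf u-\mathbf u'$ to $I_k$. We will ensure that
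$$|Y_1|=1,\qquad|D_k|>\lambda|Y_k|,\qquad|Y_{k+1}|=\theta_0|D_k|. \tag{22}$$

Suppose all signals are fixed before $t_k$. Let $\zeta$ be the required value of $|Y_k|$, and let $H=\max\{\|\mathbf y\|_{t_k-1},\|\mathbf y'\|_{t_k-1}\}$. Since $1+\tau^2>R^2$, a large integer multiple $\rho$ of $\zeta/\nu$ satisfies
$$\|\mathbf b\|_{t_k-1}^2\le\rho^2+H^2,\qquad R^2(\rho^2+H^2)\le(1+\tau^2)\rho^2 .$$
Choose the jump at $t_k$ so that $\|\mathbf b\|_{t_k}^2=\rho^2+H^2$.

Let $P(\xi)$ and $P'(\xi)$ be the outputs on $I_k$ when the two histories are continued by $\xi$. By (L1), both maps are the identity for $|\xi|\le\rho$. By (L2), both satisfy (b). Their average $\Psi$ is therefore causal and satisfies (a) and (b), so (21) applies. We have
$$2\big(\Psi(\xi)-\Psi(\xi')\big)=\big(P(\xi)-P'(\xi')\big)-\big(P(\xi')-P'(\xi)\big).$$
One of the two differences on the right thus has norm greater than $\lambda\zeta$. Continue $(\mathbf y,\mathbf y')$ by $(\xi,\xi')$ or by $(\xi',\xi)$ accordingly. This establishes (22).

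*Closing the loop.* For $k<n$, let $\mathbf A$ map the samples on $I_k+1$ to those on $I_{k+1}$ through the matrix
$$A_k=\frac{Y_{k+1}D_k^\top}{\beta|D_k|^2},$$
and let $\mathbf A$ be zero elsewhere. It is strictly causal because $t_k+N+1<t_{k+1}$. By (22), each block has norm $\delta$. The blocks have disjoint input intervals and disjoint output intervals, so $\|\mathbf A\|\le\delta$.

Set $x_0^{[1]}=0$ and $x_t^{[1]}=r^{[1]}_{t-1}+\beta u_{t-1}$, and take the plant disturbance $\mathbf w=(0,\mathbf y-\mathbf A\mathbf x^{[1]})$. Define $\mathbf w'$ in the same way from $\mathbf u'$ and $\mathbf y'$. Both disturbances have finite support. By (12) and uniqueness of solutions, they generate the closed-loop inputs $\mathbf u$ and $\mathbf u'$. The reference is eventually constant and $\mathbf A$ has finitely many nonzero entries, so $\mathbf r\in\mathbf X_{\rm ref}$.

On $I_{k+1}$ the disturbances differ by $Y_{k+1}-\beta A_kD_k=0$. They therefore differ only on $I_1$, and $\|\mathbf w-\mathbf w'\|=1$. By (22),
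$$\|\mathbf u-\mathbf u'\|\ge|D_n|>\lambda(\theta_0\lambda)^{n-1},$$
which exceeds $K$ for large $n$. ∎
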